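# A Short Proof of Mean and Mean-Square Stability for the Consensus-Based Distributed LMS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus-based distributed least mean-square (D-LMS) algorithm allows the sensors of a connected network to track a parameter vector over noisy links. Mateos, Schizas, and Giannakis established its mean stability, its exact mean-square error (MSE) evolution, and its MSE stability for sufficiently small step-sizes. This paper gives a short, self-contained proof of these results. The setting comprises linear observations, independent regressors with positive definite covariances, white noise independent of the regressors, and a parameter that follows a stable first-order autoregression or a random walk. Both stability results come from one identity, obtained by squaring the estimate update after writing it in terms of the average of two consecutive multipliers. The MSE results also assume time-invariant regressor distributions with finite fourth moments, but need no Gaussianity. The proof yields an explicit step-size bound for MSE stability, which is sharp for a family of scalar non-Gaussian examples.

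## 1. Introduction

In an ad hoc wireless sensor network, each sensor combines its own data with noisy messages from its neighbors. The D-LMS algorithm of Mateos, Schizas, and Giannakis [1] does so through an LMS update, corrected by Lagrange multipliers that enforce agreement. It removes the need for the bridge sensors used in [2]. The main result of [1] is a tracking analysis under independence assumptions. The estimates are asymptotically unbiased over an explicit range of step-sizes. For Gaussian regressors, the error covariance is given by an exact recursion, and it converges when the step-size is small enough.

The proof in [1] has several stages. An auxiliary state is constructed to remove the unit eigenvalues caused by the multipliers. The eigenvalues of its mean transition matrix are located by adapting [3, Appendix H], and their small-step behavior is estimated. The covariance recursion is then rotated and vectorized, and its spectral radius is bounded by perturbation. This last step is delicate, since the mean transition matrix is not diagonalizable at step-size zero, and it gives no explicit bound. Towfic and Sayed [4] also take a spectral route for related primal-dual adaptive networks.

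With ideal links and exact gradients, D-LMS becomes a recursion of the type later studied as EXTRA [5] and decentralized linearized ADMM [6]. Lyapunov proofs are known in that deterministic setting, for general smooth costs. Alghunaim and Sayed [7] give a short one by squaring the primal and dual updates. Applied to D-LMS, their theorem restricts the penalty coefficient, however small the step-size. Z. Li and Yan [8] obtained the optimal step-size range for EXTRA, and Y. Li and Yan [9] proved linear convergence over it under weaker convexity assumptions. The closest precursor of the present argument is [9], whose energy function is the one used below. There it enters a chain of inequalities with auxiliary parameters.

The simplification offered here is to square the estimate update *at the midpoint of two consecutive multipliers*. The energy balance then becomes an exact identity with no free parameters, valid for every realization of the regressors (Lemma 3). Inserting the mean regressor matrix proves mean stability. Inserting the random one proves MSE stability. The argument needs no auxiliary state, eigenvalue asymptotics, or perturbation bound. Equating the energies of the two sides of an update is a standard device in adaptive filtering [10].

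Sections 2–4 set out the model and prove the identity. Section 5 proves the results of [1], namely its Propositions 6, 10, and 11 and the exact transient and steady-state error covariances. The mean result uses assumptions (a1)–(a4) below. The MSE results also use the moment assumption (a5), which covers the Gaussian case. Section 6 examines the tightness of the step-size bounds, and Section 7 concludes. No result of [1]–[10] is used in the proofs.

*Notation.* The symbols $\otimes$, $(\cdot)^\dagger$, $\rho(\cdot)$, and $\lambda_{\max}(\cdot)$ stand for the Kronecker product, pseudo-inverse, spectral radius, and largest eigenvalue. The operators $\operatorname{col}$, $\operatorname{bdiag}$, and $\operatorname{vec}$ stack blocks, form a block diagonal matrix, and vectorize. Symmetric matrices are ordered by $\prec$ and $\preceq$. The 2-norm is $\|\cdot\|$, and $\|q\|_M^2:=q^TMq$. In $\mathbb R^J$, the all-ones vector is $1_J$ and the $j$th canonical vector is $\delta_j$.

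## 2. Network Model and Data Assumptions

There are $J\ge2$ sensors on a connected undirected graph, and $\mathcal N_j$ is the set of neighbors of sensor $j$, excluding $j$ itself. Given a penalty coefficient $c>0$, define the symmetric matrix $L\succeq0$ acting on $q=\operatorname{col}(q_1,\dots,q_J)\in\mathbb R^{Jp}$ by

$$
(Lq)_j:=c\sum_{i\in\mathcal N_j}(q_j-q_i).
$$

This is the scaled Laplacian denoted $\mathbf L_c$ in [1]. Let $\ell:=\lambda_{\max}(L)$. By connectivity, $\operatorname{range}(L)=\{q:\sum_jq_j=0\}$. The orthogonal projector onto this subspace is $\Pi:=L^\dagger L$.

Sensor $j$ acquires a regressor $h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$, and tracks a parameter $s_0(t)\in\mathbb R^p$. The estimate and the multiplier that it receives from sensor $i$ are corrupted by additive noises $\eta_j^i(t)$ and $\bar\eta_j^i(t)$, respectively. The following assumptions hold throughout.

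**(a1)** The observations are $x_j(t)=h_j^T(t)s_0(t-1)+\epsilon_j(t)$.

**(a2)** The regressors $h_j(t)$ are zero-mean, independent across $j$ and $t$, and have covariances $R_j\succ0$.

**(a3)** The parameter is $s_0(t)=s_0+\check s(t)$, where $\check s(t)=\Theta\check s(t-1)+\zeta(t)$. Either $\rho(\Theta)<1$, or $\Theta=I$ (random walk).

**(a4)** The variables $\check s(-1)$, $\zeta(t)$, $\epsilon_j(t)$, $\eta_j^i(t)$, $\bar\eta_j^i(t)$ are zero-mean, square-integrable, pairwise uncorrelated, and jointly independent of the regressors. The covariance of $\zeta(t)$ is $R_\zeta\succeq0$, the variance of $\epsilon_j(t)$ is $\sigma_j^2$, and both $\eta_j^i(t)$ and $\bar\eta_j^i(t)$ have covariance $R_{\eta_{j,i}}$.

*Remark 1 (Scope of the assumptions).* These conditions cover the independence setting of [1], where whiteness of the regressors is likewise used in the sense of independence. A constant parameter corresponds to $\Theta=R_\zeta=0$.

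## 3. The D-LMS Algorithm

Sensor $j$ keeps an estimate $s_j(t)$ and one multiplier $v_j^i(t)$ for each $i\in\mathcal N_j$. The initial values $s_j(0)$ and $v_j^i(-1)$ are arbitrary deterministic vectors. With a common step-size $\mu>0$, as in the analysis of [1], the recursions for $t\ge0$ are

$$
v_j^i(t)=v_j^i(t-1)+\frac c2\big(s_j(t)-s_i(t)-\eta_j^i(t)\big),\tag{1}
$$

$$
\begin{aligned}
s_j(t+1)=s_j(t)+\mu\Big[&\,2h_j(t+1)\big(x_j(t+1)-h_j^T(t+1)s_j(t)\big)\\
&-\sum_{i\in\mathcal N_j}\big(v_j^i(t)-v_i^j(t)-\bar\eta_j^i(t)\big)
-c\sum_{i\in\mathcal N_j}\big(s_j(t)-s_i(t)-\eta_j^i(t)\big)\Big].
\end{aligned}\tag{2}
$$

These are equations (13)–(14) of [1].

## 4. Analysis Preliminaries

### 4.1. Error Recursion

Following [1], define the estimation errors and multiplier sums

$$
e_j(t):=s_j(t)-s_0(t),\qquad y_j(t):=\sum_{i\in\mathcal N_j}\big(v_j^i(t-1)-v_i^j(t-1)\big),
$$

and stack them into $e(t),y(t)\in\mathbb R^{Jp}$. Each link contributes two opposite terms to $\sum_jy_j(t)$, so this sum is zero. Hence

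$$
\xi(t):=\operatorname{col}(e(t),y(t))\in\mathcal S:=\mathbb R^{Jp}\times\operatorname{range}(L).
$$

Let $H(t):=\operatorname{bdiag}\big(h_j(t)h_j^T(t)\big)_{j=1}^J$ and $R:=E[H(t)]\succ0$. For a symmetric matrix $H$, put

$$
A(H):=\begin{bmatrix}I-2\mu(H+L)&-\mu I\\ L&\Pi\end{bmatrix},\qquad
B:=\begin{bmatrix}1_J\otimes(I-\Theta)\\0\end{bmatrix}.
$$

The ranges of both matrices lie in $\mathcal S$. The next lemma is a direct substitution, carried out in Appendix A.

**Lemma 2.** *Under (a1) and (a3), the state $\chi(t):=\operatorname{col}(\xi(t),\check s(t))$ satisfies*

$$
\chi(t+1)=\mathcal A(t+1)\chi(t)+\nu(t+1),\qquad
\mathcal A(t):=\begin{bmatrix}A(H(t))&B\\0&\Theta\end{bmatrix}.\tag{3}
$$

*For fixed regressors, $\nu(t+1)$ is a linear function of $\zeta(t+1)$, $\epsilon_j(t+1)$, $\eta_j^i(t)$, and $\bar\eta_j^i(t)$.*

In the random-walk case $B=0$, so $\check s(t)$ does not affect $\xi(t)$. In that case we delete the block corresponding to $\check s$ from $\chi$, $\nu$, $\mathcal A$, and all related matrices below.

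By (a2) and (a4), $H(t+1)$ is independent of $\chi(t)$, and $E[\nu(t+1)]=0$.

### 4.2. Performance Metrics

Let $P(t):=E[\chi(t)\chi^T(t)]$ and $F_j:=\operatorname{col}(\delta_j,0_J,0)\otimes I_p$, so that $e_j(t)=F_j^T\chi(t)$. Write $\tilde R_j:=F_jR_jF_j^T$. For $t\ge1$, the regressor $h_j(t)$ is zero-mean and independent of $(e_j(t-1),\epsilon_j(t))$. The mean-square deviation, excess MSE, and MSE at sensor $j$ are therefore

$$
\begin{aligned}
\mathrm{MSD}_j(t)&:=E\|e_j(t)\|^2=\operatorname{tr}\big(F_j^TP(t)F_j\big),\\
\mathrm{EMSE}_j(t)&:=E\big(h_j^T(t)e_j(t-1)\big)^2=\operatorname{tr}\big(\tilde R_jP(t-1)\big),\\
\mathrm{MSE}_j(t)&:=E\big(x_j(t)-h_j^T(t)s_j(t-1)\big)^2=\mathrm{EMSE}_j(t)+\sigma_j^2 .
\end{aligned}\tag{4}
$$

The network-wide metrics are the averages of these over $j$.

### 4.3. An Energy Identity

Set $N:=\mu^{-1}I-L/2$. When $N\succ0$, the quadratic form

$$
V(\xi):=\|e\|_N^2+\|y+Le\|_{L^\dagger}^2,\qquad \xi=\operatorname{col}(e,y),
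$$

is positive definite on $\mathcal S$. Up to scale and notation, it is the energy in [9, Lemma 4.3].

**Lemma 3.** *Suppose $N\succ0$. Let $H$ be a random symmetric matrix with square-integrable entries, and put $G:=2H+L/2$. If*

$$
E[GN^{-1}G]\prec2E[G],\tag{5}
$$

*then there is $\gamma\in(0,1)$ such that $E[V(A(H)\xi)]\le\gamma V(\xi)$ for every $\xi\in\mathcal S$.*

*Proof.* Write $\xi^+=\operatorname{col}(e^+,y^+):=A(H)\xi$, and let $u:=y+Le$ and $u^+:=y^++Le^+$. Since $\Pi y=y$, the update reads

$$
e^+=e-\mu(2H+L)e-\mu u,\qquad u^+=u+Le^+.
$$

In terms of the midpoint $w:=(u+u^+)/2=u+Le^+/2$, the first equation is

$$
Ne^++w=(N-G)e.\tag{6}
$$

Taking the squared $N^{-1}$-norm of both sides gives

$$
\|e^+\|_N^2+2w^Te^++\|w\|_{N^{-1}}^2=\|e\|_N^2-e^T(2G-GN^{-1}G)e.
$$

Because $w\in\operatorname{range}(L)$, the cross term is

$$
2w^Te^+=2w^TL^\dagger Le^+=(u^++u)^TL^\dagger(u^+-u)=\|u^+\|_{L^\dagger}^2-\|u\|_{L^\dagger}^2 .
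$$

Hence, for every realization of $H$,

$$
V(\xi)-V(\xi^+)=e^T(2G-GN^{-1}G)e+\|w\|_{N^{-1}}^2.\tag{7}
$$

The expectation of the right side is a quadratic form in $\xi$. By (5), it is positive when $e\ne0$. When $e=0$ and $y\neq0$, it is positive because $w=-Ne^+=\mu Ny\ne0$. It is thus positive definite on the finite-dimensional space $\mathcal S$, and so is at least $(1-\gamma)V(\xi)$ for some $\gamma\in(0,1)$. ∎

The matrix $G$ does not depend on $\mu$, whereas $N^{-1}\to0$ as $\mu\to0$. Condition (5) therefore holds for all small $\mu$ whenever $E[G]\succ0$. The next section makes the admissible range explicit.

## 5. Stability and Tracking Performance

### 5.1. Stability in the Mean

**Proposition 4.** *Under (a1)–(a4), $E[e(t)]\to0$ geometrically for every initialization, provided that*

$$
0<\mu<\mu_1:=\frac1{\lambda_{\max}(R+3L/4)}.\tag{8}
$$

*Proof.* Since $E[\check s(t)]=0$, taking expectations in (3) gives $E[\xi(t+1)]=A(R)E[\xi(t)]$. Let $\bar G:=2R+L/2\succ0$. Condition (8) says exactly that $\bar G\prec2N$. It follows that $N\succ0$ and $N^{-1}\prec2\bar G^{-1}$, whence $\bar GN^{-1}\bar G\prec2\bar G$. Lemma 3 with the deterministic matrix $H=R$ now gives $V(E[\xi(t)])\le\gamma^tV(E[\xi(0)])$. ∎

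The bound in [1, Proposition 6] is the minimum of $2/\lambda_{\max}(R+L)$ and $2/\lambda_{\max}(2R+3L/2)$. The second number is the smaller one and equals $\mu_1$, so the whole range is recovered.

### 5.2. MSE Evolution and Stability

The second-order analysis needs one further assumption.

**(a5)** The distribution of each $h_j(t)$ does not depend on $t$ and has finite fourth moments.

Let $\kappa$ be the least constant such that

$$
E\big[\|h_j(t)\|^2h_j(t)h_j^T(t)\big]\preceq\kappa R_j\quad\text{for all }j,
$$

or equivalently $E[H(t)^2]\preceq\kappa R$. It is finite by (a2) and (a5). Constants of this kind are customary in the analysis of LMS; see, for example, [11].

For a zero-mean Gaussian vector $h$ with covariance $C$ and any square matrix $Y$, Isserlis' formula [12] states that

$$
E[hh^TYhh^T]=CYC+CY^TC+\operatorname{tr}(CY)C.\tag{9}
$$

Gaussian regressors therefore satisfy (a5), with $\kappa=\max_j\{\operatorname{tr}R_j+2\lambda_{\max}(R_j)\}$.

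Define $\bar{\mathcal A}:=E[\mathcal A(t)]$, $\Psi:=E[\mathcal A(t)\otimes\mathcal A(t)]$, and $Q:=E[\nu(t)\nu^T(t)]$. None of these depends on $t$. The matrix $Q$ is written out in Appendix B.

**Proposition 5.** *Under (a1)–(a5), for every $\mu>0$ and $t\ge0$,*

$$
\operatorname{vec}P(t+1)=\Psi\operatorname{vec}P(t)+\operatorname{vec}Q.\tag{10}
$$

*For Gaussian regressors, this is the recursion*

$$
P(t+1)=\bar{\mathcal A}P(t)\bar{\mathcal A}^T+4\mu^2\sum_{j=1}^J\Big[\tilde R_jP(t)\tilde R_j+\operatorname{tr}\big(\tilde R_jP(t)\big)\tilde R_j\Big]+Q,\tag{11}
$$

*and, with $K$ the permutation matrix defined by $K\operatorname{vec}X=\operatorname{vec}X^T$,*

$$
\Psi=\bar{\mathcal A}\otimes\bar{\mathcal A}+4\mu^2\sum_{j=1}^J\Big[(\tilde R_j\otimes\tilde R_j)K+\operatorname{vec}\tilde R_j\,(\operatorname{vec}\tilde R_j)^T\Big].\tag{12}
$$

*Proof.* All second moments in (3) are finite, by induction and independence. Condition on all the regressors. Then $\nu(t+1)$ is linear in the noise samples listed in Lemma 2, while $\mathcal A(t+1)\chi(t)$ is affine in $\check s(-1)$ and earlier noise samples. By (a4), their cross moment vanishes. Since $\mathcal A(t+1)$ is independent of $\chi(t)$,

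$$
P(t+1)=E[\mathcal A(t+1)P(t)\mathcal A^T(t+1)]+Q,
$$

which is (10). Next, note that

$$
\mathcal A(t)=\bar{\mathcal A}-2\mu\sum_jF_j\big(h_j(t)h_j^T(t)-R_j\big)F_j^T,
$$

where the summands are independent and zero-mean. In the Gaussian case, (9) thus gives, for every fixed $X$,

$$
E[\mathcal A(t)X\mathcal A^T(t)]=\bar{\mathcal A}X\bar{\mathcal A}^T+4\mu^2\sum_j\big[\tilde R_jX^T\tilde R_j+\operatorname{tr}(\tilde R_jX)\tilde R_j\big].
$$

This yields (11) and (12). ∎

In [1, Proposition 8 and Lemma 9], the corresponding recursion is written for the auxiliary state, from which the error covariance is then recovered. Here that covariance is the upper-left $Jp\times Jp$ block of $P(t)$, and (4) gives every metric directly.

**Proposition 6.** *Under (a1)–(a5), suppose that*

$$
0<\mu<\mu_2:=\frac1{\kappa+3\ell/4}.\tag{13}
$$

*Then $\rho(\Psi)<1$, and D-LMS is MSE stable: for every initialization, $P(t)$ converges geometrically to the finite limit given by*

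$$
\operatorname{vec}P(\infty)=(I-\Psi)^{-1}\operatorname{vec}Q.\tag{14}
$$

*Proof.* We first check (5) for $H=H(t)$, for which $E[G]=\bar G=2R+L/2$. For any vector $q$, the Minkowski and Cauchy–Schwarz inequalities give

$$
\big(E\|Gq\|^2\big)^{1/2}\le2\sqrt\kappa\,\|q\|_R+\tfrac12\sqrt\ell\,\|q\|_L\le(2\kappa+\ell/2)^{1/2}\|q\|_{\bar G}.
$$

By (13), $N\succeq(\mu^{-1}-\ell/2)I\succ0$, and

$$
E[GN^{-1}G]\preceq\frac{2\kappa+\ell/2}{\mu^{-1}-\ell/2}\,\bar G\prec2\bar G.
$$

So Lemma 3 applies.

The rest is the standard passage from a Lyapunov inequality to a spectral radius. Let $\Phi(t):=\mathcal A(t)\cdots\mathcal A(1)$, and fix a vector $\operatorname{col}(\xi_0,r)$. Its image under $\Phi(t)$ is $\operatorname{col}(\xi_t,\Theta^tr)$, where

$$
\xi_{t+1}=A(H(t+1))\xi_t+B\Theta^tr.
$$

For $t\ge1$, the vector $\xi_t$ lies in $\mathcal S$ and is independent of $H(t+1)$. By Lemma 3 and Minkowski's inequality, $m_t:=(E[V(\xi_t)])^{1/2}$ satisfies

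$$
m_{t+1}\le\sqrt\gamma\,m_t+V(B\Theta^tr)^{1/2}.
$$

If $\rho(\Theta)<1$, then $\Theta^tr\to0$; in the random-walk case $r$ is absent. In both cases $m_t\to0$. Applying this to each canonical basis vector shows that $E\|\Phi(t)\|^2\to0$. By independence,

$$
\|\Psi^t\|=\big\|E[\Phi(t)\otimes\Phi(t)]\big\|\le E\|\Phi(t)\|^2\to0.
$$

Hence $\rho(\Psi)<1$, and the remaining claims follow from (10). ∎

This contains [1, Proposition 10] and its random-walk variant. The weak stochastic boundedness of [1, Proposition 11] is an immediate consequence.

**Proposition 7.** *Under (a1)–(a5) and (13), $\lim_{d\to\infty}\sup_{t\ge0}\Pr[\|e(t)\|\ge d]=0$.*

*Proof.* By Markov's inequality, the probability is at most $d^{-2}\operatorname{tr}P(t)$. The sequence $P(t)$ converges and is therefore bounded. ∎

### 5.3. Steady-State Performance

Under (a1)–(a5) and (13), substituting (14) into (4) gives the limit of every local and global metric. For example,

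$$
\mathrm{EMSE}_j(\infty)=(\operatorname{vec}\tilde R_j)^T(I-\Psi)^{-1}\operatorname{vec}Q.
$$

For Gaussian regressors, $\Psi$ is given by (12), and the step-size condition becomes

$$
\mu\Big(\max_j\{\operatorname{tr}R_j+2\lambda_{\max}(R_j)\}+\tfrac34\ell\Big)<1.
$$

## 6. Tightness of the Step-Size Bounds

This section is not needed for the results above. It looks for a real eigenvalue at or below $-1$, as is done for EXTRA in [8, Section 3.1].

**Proposition 8.** *Under (a1)–(a4), if $\mu\ge\mu_1$, then $E[e(t)]\not\to0$ for some initialization. If $\mu>\mu_1$, then $\|E[e(t)]\|\to\infty$ for some initialization.*

*Proof.* For real $\lambda$, consider the symmetric matrix

$$
M(\lambda):=(\lambda-1)^2I+2\mu(\lambda-1)(R+L)+\mu L.
$$

It is positive definite for large negative $\lambda$. On the other hand, $M(-1)=4\big(I-\mu(R+3L/4)\big)$ has smallest eigenvalue $4(1-\mu/\mu_1)\le0$. By continuity, $M(\lambda)q=0$ for some $q\neq0$ and $\lambda\le-1$, with $\lambda<-1$ if $\mu>\mu_1$. The vector $\xi:=\operatorname{col}\big(q,Lq/(\lambda-1)\big)$ then satisfies $A(R)\xi=\lambda\xi$. Choose

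$$
s_j(0)=s_0+q_j,\qquad v_j^i(-1)=\frac{c(q_j-q_i)}{2(\lambda-1)}.
$$

Then $E[\xi(0)]=\xi$, and so $E[e(t)]=\lambda^tq$. ∎

Thus (8) is the exact range of mean stability. To test (13), take any connected graph and $p=1$, and let $h_j(t)=\pm\sqrt\kappa$ with independent equiprobable signs. Then $H(t)=R=\kappa I$, so $\mu_2=\mu_1$. For $\mu>\mu_2$, Proposition 8 gives an initialization for which $E\|e(t)\|^2\ge\|E[e(t)]\|^2\to\infty$. No bound that depends only on $\kappa$ and $\ell$ can therefore improve on (13) throughout the class (a1)–(a5). For a particular regressor distribution, such as the Gaussian, (13) is claimed only to be sufficient.

## 7. Concluding Remarks

In the independence setting, the stability of D-LMS reduces to the matrix inequality (5), through the identity (7). With the mean regressor matrix, this inequality gives the exact range of mean stability. With random regressors having time-invariant distributions and finite fourth moments, it gives MSE stability under the explicit condition (13). Link noise enters only through the forcing term $Q$ and does not affect either bound. The identity (7) holds for each realization, but the step that takes its expectation relies on independence over time. Temporally correlated regressors are not covered.

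## Appendices

### A. Proof of Lemma 2

Define

$$
a_j(t):=\frac c2\sum_{i\in\mathcal N_j}\big(\eta_i^j(t)-\eta_j^i(t)\big),\qquad
b_j(t):=2h_j(t+1)\epsilon_j(t+1)+\sum_{i\in\mathcal N_j}\big(\bar\eta_j^i(t)+c\,\eta_j^i(t)\big),
$$

and stack them into $a(t)$ and $b(t)$. Note that $s_j(t)-s_i(t)=e_j(t)-e_i(t)$. Subtracting from (1) its counterpart for $v_i^j$ and summing over $i\in\mathcal N_j$ gives

$$
y(t+1)=y(t)+Le(t)+a(t).\tag{A.1}
$$

By (a1), the residual in (2) equals $\epsilon_j(t+1)-h_j^T(t+1)e_j(t)$. By (a3), $s_0(t+1)-s_0(t)=\zeta(t+1)-(I-\Theta)\check s(t)$. Hence (2) becomes

$$
e(t+1)=\big(I-2\mu H(t+1)-\mu L\big)e(t)-\mu y(t+1)+\mu b(t)+1_J\otimes\big((I-\Theta)\check s(t)-\zeta(t+1)\big).
$$

Substituting (A.1) and using $\Pi y(t)=y(t)$ yields (3), with

$$
\nu(t+1)=\operatorname{col}\Big(\mu\big(b(t)-a(t)\big)-1_J\otimes\zeta(t+1),\ a(t),\ \zeta(t+1)\Big).\tag{A.2}
$$

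∎

### B. Structure of $Q$

Put

$$
T_{ji}:=\frac c2\operatorname{col}\big(\mu(3\delta_j-\delta_i),\ \delta_i-\delta_j,\ 0\big)\otimes I_p,\qquad
Z:=\operatorname{col}(-1_J,0_J,1)\otimes I_p.
$$

Collecting the coefficient of each noise sample in (A.2) gives

$$
\nu(t+1)=2\mu\sum_jF_jh_j(t+1)\epsilon_j(t+1)+\sum_j\sum_{i\in\mathcal N_j}\big(\mu F_j\bar\eta_j^i(t)+T_{ji}\eta_j^i(t)\big)+Z\zeta(t+1).
$$

By (a2) and (a4), these terms are zero-mean and pairwise uncorrelated. Therefore

$$
Q=4\mu^2\sum_j\sigma_j^2\tilde R_j+\sum_j\sum_{i\in\mathcal N_j}\big(\mu^2F_jR_{\eta_{j,i}}F_j^T+T_{ji}R_{\eta_{j,i}}T_{ji}^T\big)+ZR_\zeta Z^T.
$$
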